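# Near-Optimal Speculative Decoding for Arbitrary Draft Distributions via Queues

Claude

*Autonomous unpublished manuscript*

## Abstract

Speculative decoding accelerates a large language model by letting a small model propose candidate tokens. A selection algorithm must then output an exact sample from the large model that is one of the candidates as often as possible. For $k$ i.i.d. candidates from a known distribution, Sun et al. (SpecTr) achieve a $1-1/e$ fraction of the optimal acceptance probability, in time almost linear in the vocabulary size $n$.

We raise this fraction to $1-\varepsilon$ and remove all assumptions on the drafts. The candidates may be arbitrarily dependent, and their distribution is accessed only through samples. The output follows the target distribution exactly. In expectation, the algorithm uses $O(n/\varepsilon^2)$ samples and $O(kn/\varepsilon^2)$ time. We prove that $n/\varepsilon^{2-o(1)}$ samples are necessary, already for $k=2$. For i.i.d. candidates with known likelihood ratios, we obtain the same fraction at a cost that does not depend on $n$.

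## 1 Introduction

An autoregressive model $\mathcal M_b$ needs one serial call for each token it generates. Speculative decoding [1, 2] saves calls by drafting tokens with a small model $\mathcal M_s$ and scoring them with $\mathcal M_b$ in parallel. At one position, the drafting procedure offers a set $S$ of at most $k$ tokens. The verifier must output a token $Y$ with the large model's distribution $q$. If $Y\in S$, decoding advances without another call.

Sun et al. [3] formulated the maximization of $\Pr(Y\in S)$ as an optimal transport problem, and approximated it for i.i.d. drafts. Other drafting procedures sample without replacement, rerank their candidates, or prune them against competing branches. Such a procedure is easy to run again on stored logits, but the distribution of its output may be difficult to compute. This motivates the model below.

**Notations.** The vocabulary is $\Omega$, and $n=|\Omega|$. The draft set $S\subseteq\Omega$ has distribution $P$, and $|S|\le k$. We write $A^c=\Omega\setminus A$ and $[d]=\{1,\dots,d\}$. Logarithms are natural.

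**A sampling-only computational model.**

- **Input.** The algorithm receives one draft set $S\sim P$.
- **Access.** It may draw further independent samples from $P$ and $q$. These only simulate the drafting procedure, so acceptance is always measured against the input $S$.
- **Cost.** A sample from $P$ costs $O(k)$. A sample from $q$, a uniform random draw, or an arithmetic operation costs $O(1)$. Expected costs average over $S$ and all other randomness.

## 2 Previous works and $k$-sequential selection

Theorem 1 of [3] concerns $k$ i.i.d. drafts from a known distribution $p$. Its algorithm, K-SEQ, is exactly valid and achieves a $1-1/e$ fraction of the optimum. Its parameter is computed to accuracy $\delta$ in time $O(n\log((k-1)/\delta))$.

Recursive rejection sampling [4, 5] is another sequential rule. QuotaAccept [6] is optimal among sequential rules for i.i.d. drafts, but can be strictly worse than the transport optimum. These methods all evaluate draft probabilities.

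A second line of work studies the optimum itself. Khisti et al. [7] decompose it into a selection step and a single-draft coupling. Hu et al. [8] express its value as a minimum over token subsets, and give an optimal plan for a scheme with only one random draft. Thomas and Pal [9] approximate the optimal plan for i.i.d. drafts by convex minimization. Their output distribution is approximate, and their objective sums over $k$-tuples from a truncated vocabulary. For general $P$, they use a flow network with about $n^k$ nodes.

Shared-noise verifiers [10, 11] do not need draft probabilities. They require access to the drafter's noise and are not optimal in general. Yi et al. [11] motivate this approach by the $O(n^k)$ cost of enumerating a reranked draft distribution.

## 3 Our contributions

These results leave three questions.

- Can an exactly valid algorithm approach the optimum in linear time for every draft distribution?
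- For i.i.d. drafts, does the cost have to grow with the vocabulary?
- How many samples are needed when draft probabilities are unavailable?

Theorem 1 answers the first question with a $(1-\varepsilon)$-optimal algorithm that evaluates no probability of either model. Theorem 2 removes the dependence on $n$ in the setting of [3] (both in Section 5). Theorem 3 shows that the sample bound of Theorem 1 is optimal up to a factor $\varepsilon^{-o(1)}$ (Section 6). Section 7 applies the algorithm to draft trees. The results are theoretical, and we report no experiments.

Several ingredients come from other areas. Hiding the true input among simulated ones, and matching these to target samples, is the replica–surrogate method of mechanism design [12, 13]. Joining the shortest queue, and its analysis by a quadratic potential, are classical [14, 15]. Our early stopping rule uses the monotone bounds of Propp and Wilson [16].

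A fixed number of replicas cannot give any constant approximation factor (Section 6). We therefore let the simulation length adapt to the unknown optimum, and show that only a short part of the simulation must be generated on average. The lower bound combines moment matching, as in [17], with Ruzsa–Szemerédi graphs [18], whose use in matching lower bounds follows [19].

## 4 Token-level draft selection and optimal transport

**Definition 1.** A selection algorithm is *valid* for $(P,q)$ if its output $Y$ has distribution $q$ when $S\sim P$. Its *acceptance probability* is $\Pr(Y\in S)$. We write $\alpha(P,q)$ for the maximum of this probability over all couplings of $P$ and $q$. For $k$ i.i.d. drafts from $p$, this is the quantity $\alpha_k(p,q)$ of [3].

A *partial selection* is a random $Z\in S\cup\{\bot\}$ with $\Pr(Z=x)\le q(x)$ for all $x\in\Omega$. For $A\subseteq\Omega$, put
$$\operatorname{cut}(A)=\Pr(S\cap A\ne\emptyset)+q(A^c).$$

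**Lemma 1** (see [8, 9]). We have
$$\alpha(P,q)=\max_Z\Pr(Z\ne\bot)=\min_{A\subseteq\Omega}\operatorname{cut}(A),$$
where $Z$ ranges over partial selections.

Indeed, partial selections are the flows in a bipartite network where a set $S$ has supply $P(S)$, a token $x$ has capacity $q(x)$, and each set is joined to its elements. Every coupling gives such a flow. Every flow extends to a coupling by pairing the leftover masses. The second equality is the max-flow min-cut theorem.

## 5 Draft selection via queues

**The queue process.** Fix an integer $b\ge1$. Each token $x$ has a queue of length $h(x)\in\{0,\dots,b\}$. At each step, one of the following two events occurs, each with probability $1/2$ and independently of the past.

- **Draft event $S\sim P$.** If some token of $S$ has a queue shorter than $b$, the event joins the shortest queue among the tokens of $S$. Ties are broken by a fixed order on $\Omega$.
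- **Target event $Y\sim q$.** If the queue of $Y$ is nonempty, its oldest draft event is removed. The two events are then *paired at* $Y$.

An event is *active* if it changes $h$, and *idle* otherwise. Let $D_t$ and $R_t$ count the active draft events and the active target events in the first $t$ steps. Put
$$\Psi(h)=\sum_x\binom{h(x)}2,\qquad \alpha=\alpha(P,q).$$

**Lemma 2** (Appendix A). The queue process has the following properties.

- **Monotonicity.** If $h\le h'$ coordinatewise, this still holds after the same event is applied to both states.
- **Upper bound.** From any initial state, $D_t,R_t\le nb+C_t$, where $C_t$ counts the events in a fixed class of probability $\alpha/2$.
- **Drift.** From any state, the increments over one step satisfy $\mathbb E[b\,\Delta D+\Delta R-\Delta\Psi]\ge b\alpha/2$.

We insert the input into a simulated run and ask whether it gets paired. The length of the run is set by a separate pilot run, so that it is long when $\alpha$ is small.

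> **Algorithm 1: $\mathrm{Pair}(e)$, for a draft or target event $e$.**
>
> 1. Start a pilot run from empty queues. Let $N$ be the first time at which $D_N=4nb^2$. If there is no such time, put $N=\infty$ and define the answer to be $\bot$.
> 2. Draw $I$ uniformly from the *window* $\{N+1,\dots,2N\}$.
> 3. Run $2N$ events from empty queues, with $e$ at position $I$ and fresh independent events elsewhere.
> 4. If $e$ is paired at $x$ with another event in the window, return $x$. Otherwise return $\bot$.

> **Algorithm 2: Queue selection, on input $S$.**
>
> 1. Compute $Z=\mathrm{Pair}(S)$. If $Z\ne\bot$, return $Z$.
> 2. Otherwise, repeatedly draw $Y\sim q$ until $\mathrm{Pair}(Y)=\bot$, and return that $Y$.
>
> Every call to $\mathrm{Pair}$ uses independent randomness.

Algorithm 1 defines the answer, but executing it literally takes time of order $nb^2/\alpha$. We evaluate it with Algorithm 3. There, $e_{-1},e_{-2},\dots$ are the events preceding $e$, listed backwards. They are generated when first needed and then stored.

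> **Algorithm 3: Evaluating $\mathrm{Pair}(e)$ with early stopping.**
>
> For $T=n,2n,4n,\dots$:
>
> 1. Extend the pilot run to $T$ steps. If $N\le T$, carry out steps 2–4 of Algorithm 1, using $e_{-(I-1)},\dots,e_{-1}$ before $e$, and return the result.
> 2. Otherwise, run $e_{-T},\dots,e_{-1},e$. Start with all queues empty if $e$ is a draft event, and with all queues full if $e$ is a target event. If $e$ is idle, return $\bot$.

**Theorem 1.** Let $\varepsilon\in(0,1)$ and $b=\lceil2/\varepsilon\rceil$. For every distribution $P$ on sets of at most $k$ tokens and every $q$, queue selection is valid and satisfies
$$\Pr(Y\in S)\ge(1-\varepsilon)\,\alpha(P,q).$$
It accesses $P$ and $q$ only through samples. In expectation, it uses $O(n/\varepsilon^2)$ samples and $O(kn/\varepsilon^2)$ time.

The proof is in Appendix B.1. If $q$ has a known small support, as in top-$k$ or nucleus sampling, the other tokens can be deleted from every draft set. The support size then replaces $n$.

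**Draft selection with i.i.d. tokens.** For i.i.d. drafts, tokens with similar likelihood ratios can share a queue.

**Theorem 2.** Suppose the drafts are $k$ i.i.d. samples from $p$. Suppose also that we can sample from $p$ and $q$, and evaluate $q(x)/p(x)$ at sampled tokens. For every $\varepsilon\in(0,1)$, there is a valid algorithm with acceptance probability at least $(1-\varepsilon)\alpha_k(p,q)$. Its expected number of samples, ratio evaluations and operations is
$$O\big(k\,\varepsilon^{-3}\log(2k/\varepsilon)\big),$$
where logarithms and rounding count as single operations.

The proof is in Appendix B.2. If $p$ and $q$ are given as tables, preparing the two samplers adds $O(n)$ time.

## 6 The number of samples needed for draft selection

**A random stopping time is necessary.** Suppose an algorithm is valid for all $P$ and $q$ on three tokens, and draws at most $K$ samples from $P$. Take $q(1)=\eta$ and $q(2)=1-\eta$. Let $S=\{1\}$ with probability $\theta$, and $S=\{3\}$ otherwise.

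Let $a$ be the probability of outputting $1$ when the input is $\{1\}$ and all samples from $P$ are $\{3\}$. Validity at $\theta=1/2$ gives $a\le2^{K+1}\eta$. At $\theta=\eta$ the optimum is $\eta$, while the acceptance probability is at most $\eta(a+K\eta)$. The ratio tends to zero with $\eta$.

**The expected sample count is nearly optimal.** The following bound allows adaptive stopping, unlimited computation, and full knowledge of $q$.

**Theorem 3.** There are constants $c,\varepsilon_0>0$ with the following property. For all $0<\varepsilon\le\varepsilon_0$ and $n\ge1/\varepsilon$, there is a distribution $q$ on $n$ tokens for which the following holds. Suppose an algorithm accesses $P$ only through samples. Suppose also that, for every $P$ on sets of at most two tokens, it is valid and has acceptance probability at least $\alpha(P,q)-\varepsilon$. Then, for some such $P$, its expected number of samples is at least
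$$\frac n{\varepsilon^2}\exp\big(-c\sqrt{\log(1/\varepsilon)}\big).$$

The proof is in Appendix C. Since $(1-\varepsilon)\alpha\ge\alpha-\varepsilon$, the bound applies to the guarantee of Theorem 1. Thus neither the linear dependence on $n$ nor the exponent $2$ can be reduced in this model.

## 7 Application in autoregressive sampling

Fix a context $x^t$. Suppose a draft tree is built in layers $\mathcal T_0\subseteq\dots\subseteq\mathcal T_L$, where $\mathcal T_0$ is the root. Given $\mathcal T_i$, an arbitrary randomized rule adds children to the nodes of depth $i$. The rule may rank and prune the new candidates across branches, as in beam search. It may not delete earlier nodes.

Starting at the root, repeat the following steps.

1. At the current node $y^i$, let $P$ be the conditional distribution of its child set given $\mathcal T_i$. Let $q=\mathcal M_b(\cdot\mid x^t,y^i)$. At depth $L$ the child set is empty.
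2. Apply queue selection to the actual child set, and append the output.
3. Continue if the output is a child, and stop otherwise.

A sample from $P$ is obtained by running the layer rule again. If that rule uses only stored logits, no additional model call is needed.

**Theorem 4.** Extend the output to length $L+1$ by sampling from $\mathcal M_b$. The resulting sequence has distribution $\mathcal M_b(\cdot\mid x^t)$. Conditionally on $\mathcal T_i$ and on reaching $y^i$, the algorithm continues with probability at least $(1-\varepsilon)\alpha(P,q)$.

The proof is in Appendix B.3. As in [3], the approximation guarantee concerns each token-level step, and not the total accepted length.

## Appendix A. Properties of the queue process

We prove the three parts of Lemma 2.

**Monotonicity.** A target event applies the monotone map $a\mapsto\max(a-1,0)$ to one coordinate. A draft event $S$ could break the order only if, in state $h$, it joins a queue $x$ with $h(x)=h'(x)<b$. In that case, every other $z\in S$ satisfies
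$$(h'(z),z)\ge(h(z),z)>(h(x),x)=(h'(x),x)$$
in lexicographic order. So the event also joins $x$ in state $h'$.

**Upper bound.** Fix $A$ with $\operatorname{cut}(A)=\alpha$. Let $C_t$ count the draft events that meet $A$ and the target events in $A^c$. This class has probability $\alpha/2$.

Every insertion into a queue of $A$ comes from a draft event meeting $A$. The number of insertions into queues of $A^c$ is at most $b|A^c|$ plus the number of target events in $A^c$. Hence $D_t\le nb+C_t$.

Similarly, every removal from a queue of $A^c$ comes from a target event in $A^c$. The number of removals from queues of $A$ is at most $b|A|$ plus the number of draft events meeting $A$. Hence $R_t\le nb+C_t$.

**Drift.** For $j\in[b]$, let $A_j=\{x:h(x)<j\}$. For a draft event $S$, let $\mu=\min_{x\in S}h(x)$, with $\mu=b$ if $S$ is empty. If $\mu<b$, then $\Delta D=1$ and $\Delta\Psi=\mu$. Otherwise nothing changes. In both cases,
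$$b\,\Delta D+\Delta R-\Delta\Psi=b-\mu=\sum_{j=1}^b\mathbf 1\{S\cap A_j\ne\emptyset\}.$$
An active target event $y$ has $\Delta R=1$ and $\Delta\Psi=1-h(y)$. Thus every target event satisfies
$$b\,\Delta D+\Delta R-\Delta\Psi=h(y)=\sum_{j=1}^b\mathbf 1\{y\notin A_j\}.$$
The expectation over one event is therefore $\frac12\sum_j\operatorname{cut}(A_j)$. By Lemma 1, this is at least $b\alpha/2$. ∎

## Appendix B. Analysis of queue selection

### B.1 Proof of Theorem 1

We first show that the pilot run finds the right scale.

**Lemma 3.** If $\alpha=0$, then $N=\infty$ almost surely. If $\alpha>0$, then
$$\mathbb E N\le\frac{16nb^2}{\alpha},\qquad \mathbb E\frac1N\le\frac{\alpha}{4nb^2}.$$

*Proof.* If $\alpha=0$, Lemma 2 gives $D_t\le nb<4nb^2$ for all $t$, almost surely.

Suppose $\alpha>0$, and sum the drift inequality up to the bounded stopping time $\min(N,t)$. The pilot starts empty, so up to that time $R\le D\le4nb^2$. Also, $\Psi$ starts at zero and is nonnegative. Therefore
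$$\frac{b\alpha}2\,\mathbb E\min(N,t)\le(b+1)\,4nb^2.$$
Letting $t\to\infty$ proves the first bound.

Put $m=4nb^2-nb$, so that $m-1\ge2nb^2$. Let $N'$ be the first time at which $C_t=m$. The upper bound of Lemma 2 gives $N\ge N'$. Given $N'$, the first $m-1$ counted events occupy a uniformly random subset of the first $N'-1$ positions. This gives Haldane's identity [20]:
$$\mathbb E\frac{m-1}{N'-1}=\Pr(C_1=1)=\frac\alpha2.$$
Hence $\mathbb E[1/N]\le\alpha/(2(m-1))\le\alpha/(4nb^2)$. ∎

The rest of the proof has four parts: correctness of early stopping, validity, acceptance probability, and efficiency.

**Correctness of early stopping.** Suppose Algorithm 3 returns in step 2 at some $T$. Then $N>T$. If $N=\infty$, the answer $\bot$ is correct by definition. Otherwise $I-1\ge N>T$, so the full run contains $e_{-T},\dots,e_{-1}$. Its state just before these events lies between the empty state and the full state.

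If $e$ is a draft event, all queues of its tokens are full in the run started empty. By monotonicity, they are also full in the full run. If $e$ is a target event, its queue is empty in the run started full, so it is also empty in the full run. In both cases $e$ is idle in the full run, and Algorithm 1 returns $\bot$. Termination is proved in the last part.

**Valid transport plan.** Condition on a finite $N$, and consider a run of $2N$ independent events. Let $M_x$ count the pairs at $x$ whose two events both lie in the window. Each such pair contains one draft event and one target event. The event at a uniform position in the window is of each type with probability $1/2$. Hence, for $S\sim P$ and $Y\sim q$,
$$\Pr(\mathrm{Pair}(S)=x\mid N)=\frac{2\,\mathbb E[M_x\mid N]}N=\Pr(\mathrm{Pair}(Y)=x\mid N).\tag{1}$$
Both probabilities vanish when $N=\infty$. Denote their common unconditional value by $w(x)$, and put $W=\sum_xw(x)$.

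Since $\mathrm{Pair}(Y)\in\{Y,\bot\}$, one trial of the loop in Algorithm 2 returns $x$ with probability $q(x)-w(x)\ge0$. If $W<1$, the algorithm therefore outputs $x$ with probability
$$w(x)+(1-W)\frac{q(x)-w(x)}{1-W}=q(x).$$
If $W=1$, then $w=q$ and the loop is almost surely not entered.

**Acceptance probability.** We may assume $\alpha>0$. Since $\mathrm{Pair}(S)\in S\cup\{\bot\}$, the acceptance probability is at least $W$.

Condition on $N$, and let $M=\sum_xM_x$. An active draft event in the window either belongs to a pair counted by $M$, or is still queued at the end. An active target event in the window either belongs to such a pair, or removes an event queued before the window. So the window has at most $M+nb$ active events of each type. Moreover, $\Psi$ decreases by at most $n\binom b2\le nb(b+1)/2$ over the window. Summing the drift inequality over the window gives
$$(b+1)\Big(\mathbb E[M\mid N]+\frac32nb\Big)\ge\frac{b\alpha N}2.$$
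By (1) and Lemma 3,
$$W\ge\frac b{b+1}\alpha-3nb\,\mathbb E\frac1N\ge\Big(1-\frac1{b+1}-\frac3{4b}\Big)\alpha\ge(1-\varepsilon)\alpha.$$

**Computation efficiency.** Consider one call, with $e$ drawn from $P$ or from $q$. Let $\tau$ be the least $t\ge0$ such that $e$ is idle after $e_{-t},\dots,e_{-1}$, starting from the extreme state specified in Algorithm 3.

By monotonicity, $e$ is then idle for every $t\ge\tau$. Thus $\Pr(\tau>t)$ is the probability that event $t+1$ of a run from that extreme state is active, given its type. For a fixed integer $K$, the sum $\sum_{t<K}\Pr(\tau>t)$ therefore equals $2\mathbb ED_K$ or $2\mathbb ER_K$, according to the type of $e$. Lemma 2 gives
$$\mathbb E\min(\tau,K)\le2nb+\alpha K.$$
The pilot is independent of $\tau$, so Lemma 3 yields
$$\mathbb E\min(\tau,N)\le2nb+16nb^2.$$
For $\alpha=0$, this follows by letting $K\to\infty$.

Algorithm 3 stops at the first $T$ with $T\ge\min(\tau,N)$. This $T$ is at most $\max(n,2\min(\tau,N))$. A round uses $O(T)$ samples and $O(kT)$ time, including the full run when $N\le T$. Since $T$ doubles, one call uses $O(nb^2)$ samples and $O(knb^2)$ time in expectation.

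Finally, trial $j$ of the loop in Algorithm 2 takes place with probability $(1-W)W^{j-1}$, and it uses fresh randomness. These probabilities sum to at most one. The expected cost of the loop is therefore at most that of a single trial. ∎

### B.2 Proof of Theorem 2

We take $\varepsilon<1/3$ and prove the factor $1-3\varepsilon$. Rescaling $\varepsilon$ then gives the theorem. Tokens with $p(x)=q(x)=0$ are discarded.

**Labels.** Let $\rho(x)=q(x)/p(x)\in[0,\infty]$ and $\rho_j=\varepsilon(1+\varepsilon)^j$. Let $m$ be the least index with $\rho_m\ge k$, so $m=O(\varepsilon^{-1}\log(2k/\varepsilon))$. Define $j(x)$ as the largest $j\in\{0,\dots,m\}$ with $\rho_j\le\rho(x)$, or as $0$ if there is none. Put
$$\nu(x)=\min\{p(x),\,q(x)/\rho_{j(x)}\}.$$
Label tokens independently as follows.

- A draft token $x$ gets label $j(x)$ with probability $\nu(x)/p(x)$, and no label otherwise.
- A target token $y$ gets label $j(y)$ with probability $\rho_{j(y)}\nu(y)/q(y)$, and label $*$ otherwise.

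Both probabilities depend only on the likelihood ratio. Conditionally on a label $j\ne *$, draft and target tokens have the same distribution, namely $\nu$ restricted to $\{x:j(x)=j\}$ and normalized.

Let $P'$ be the distribution of the set of draft labels, and $q'$ that of a target label. Apply Theorem 1 on these $m+2$ symbols to obtain $J\sim q'$. If an input draft has label $J$, return the first such draft. Otherwise, draw labelled target tokens until one has label $J$, and return it.

**Valid transport plan and efficiency.** The label $J$ depends on the input only through its labels. Given those labels and $J$, the output has the distribution of a target token conditioned on label $J$. Hence the output has distribution $q$.

The last step uses $\sum_{j:q'(j)>0}q'(j)/q'(j)\le m+2$ samples at most, in expectation. The total expected cost is $O(km/\varepsilon^2)$.

**Acceptance probability.** It suffices to show $\alpha(P',q')\ge(1-2\varepsilon)\alpha_k(p,q)$. We construct a partial selection for $(P',q')$.

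Let $B=\{x:\rho(x)<\varepsilon\}$ and $\lambda=q(B)\le\varepsilon$. Drafts outside $B$ are always labelled, and
$$q'(j)=\lambda\mathbf 1\{j=0\}+\sum_{x\notin B:\ j(x)=j}\rho_j\,p(x).$$
Take an optimal coupling of the drafts with $Y\sim q$, and then label the drafts. Flag each labelled draft in $B$ independently with probability $\varepsilon/k$. Unconditionally, the drafts are flagged independently, each with probability $\lambda/k$.

If some draft is flagged, select label $0$. Otherwise, if $Y\in S\setminus B$, select $j(Y)$ with probability $1/(1+\varepsilon)$. In all other cases select $\bot$.

The first case has probability at most $\lambda$. In the second case, a token $x\notin B$ contributes at most
$$\frac{\min\{q(x),kp(x)\}}{1+\varepsilon}\le\rho_{j(x)}\,p(x).$$
So label $j$ is selected with probability at most $q'(j)$, as required.

The first case has probability at least $1-e^{-\lambda}\ge(1-\varepsilon)\lambda$. Given the drafts and $Y$, there is no flag with probability at least $1-\varepsilon$. The probability of selecting a label is therefore at least
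$$(1-\varepsilon)\lambda+\frac{1-\varepsilon}{1+\varepsilon}\Pr(Y\in S\setminus B)\ge(1-2\varepsilon)\,\alpha_k(p,q).$$
Lemma 1 completes the proof. ∎

### B.3 Proof of Theorem 4

Let $Y^i$ be the first $i$ tokens of the extended output. They are determined by $\mathcal T_i$ and by randomness independent of the actual tree. Hence, given $(\mathcal T_i,Y^i)$, the next layer has the same distribution as it has given $\mathcal T_i$ alone.

The algorithm is still running exactly when $Y^i\in\mathcal T_i$. In that case its input has distribution $P$. Theorem 1 then gives the stated acceptance probability, and shows that the next token has distribution $\mathcal M_b(\cdot\mid x^t,Y^i)$. If the algorithm has stopped, the next token has this distribution by construction. The chain rule completes the proof. ∎

## Appendix C. Proof of Theorem 3

We build a graph whose edges are draft sets. Most edges must be resolved to their left endpoint. A few hidden edges must be resolved to their right endpoint, and together they carry too much mass to ignore. We then show that telling the two kinds apart takes many samples.

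**The graph.** Behrend's theorem [21] gives a constant $c_0$ such that, for every $d\ge2$, some $B\subseteq[d]$ of size $r\ge d\,e^{-c_0\sqrt{\log d}}$ contains no nontrivial three-term arithmetic progression.

Take two disjoint copies of $[3d]$ as left and right vertices. As in [18], let the edge set be the union of the matchings
$$M_\theta=\{(\theta+a,\ \theta+2a):a\in B\},\qquad\theta\in[d].$$
An edge determines $a$ and $\theta$, so there are $dr$ edges. Each $M_\theta$ is induced. Indeed, if $(\theta+a,\theta+2a')$ is an edge with $a,a'\in B$, then $2a'-a\in B$, which forces $a=a'$.

Put
$$\lambda=\sqrt{\log(1/\varepsilon)},\qquad \ell=\lceil\lambda\rceil,\qquad d=\lfloor e^{-c_1\lambda}/\varepsilon\rfloor,\qquad \eta=\frac r{12d+r}\ge\frac{e^{-c_0\lambda}}{13}.$$
Choose the constant $c_1$ large enough, and then $\varepsilon_0$ small enough, that
$$6\le\ell\le d/2,\qquad 12d<n,\qquad \varepsilon\le\frac{\eta\,4^{-\ell}}{4d}.\tag{2}$$
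Use $s=\lfloor(n-1)/(12d)\rfloor$ disjoint copies of the graph, and note that $12sd\ge n/4$. The tokens are the vertices, a twin $x'$ of each vertex $x$, and one more token $z$. Any remaining tokens have zero mass under both distributions. Below, $u$ denotes a left vertex and $v$ a right vertex.

**The distributions.** Let $w=1/(sd(12d+r))$. Set
$$q(u)=(d+\deg u)\,w,\qquad q(v)=dw,\qquad q(x')=0,$$
and put the remaining target mass on $z$.

The draft distribution is random. In each copy, choose $\theta\in[d]$ uniformly and independently. Given these choices, draw independent variables $J_x$ for the vertices. Each $J_x$ is $\mathrm{Binomial}(\ell,1/2)$, conditioned to be even if $x$ is an endpoint of the chosen $M_\theta$, and odd otherwise. Give each edge $\{u,v\}$ probability $w$, and set
$$P(\{u\})=(d+1-J_u)w,\qquad P(\{v\})=(d-1+J_v)w,\qquad P(\{x'\})=2dw-P(\{x\}).$$
These probabilities sum to one. Each of these singletons has probability at least $dw/2$, and the edges have total probability $\eta$.

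Call a vertex $x$ *marked* if $J_x=0$. Call an edge *special* if both endpoints are marked, and *plain* if neither is. Only endpoints of the chosen induced matching can be marked, so the special edges form a matching. For each fixed edge,
$$\Pr(\text{special})=\frac{4^{1-\ell}}d,\qquad \Pr(\text{not plain})\le2\cdot2^{1-\ell}\le\frac1{16}.\tag{3}$$

**Consequences of near-optimality.** Fix $P$. Let $A$ consist of the unmarked left vertices, the marked right vertices, and $z$. Assign each singleton to its token, each special edge to its right endpoint, and every other edge to its left endpoint. Then:

- every set meeting $A$ is assigned to a token of $A$;
- every $x\in A$ receives mass at most $q(x)$;
- every $x\notin A$ receives mass at least $q(x)$.

The last two statements use that each vertex lies in at most one special edge. Discarding the excess gives a partial selection of value $\operatorname{cut}(A)$. By Lemma 1, $\operatorname{cut}(A)=\alpha(P,q)$.

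Any valid algorithm satisfies
$$\Pr(Y\in S)\le\Pr(Y\in S\cap A)+q(A^c)=\alpha(P,q)-\Pr(S\cap A\ne\emptyset,\ Y\notin S\cap A).$$
A special edge meets $A$ exactly in $v$, and a plain edge meets it exactly in $u$. The algorithm of the theorem must therefore satisfy
$$w\sum_{\text{special }e}\Pr(Y\ne v\mid S=e)+w\sum_{\text{plain }e}\Pr(Y\ne u\mid S=e)\le\varepsilon,\tag{4}$$
where $e=\{u,v\}$ in each term.

**Reduction to a test.** In experiment 0, draw $P$ as above, draw an independent uniform edge $e=\{u,v\}$, and run the algorithm on input $e$. Experiment 1 is experiment 0 conditioned on $e$ being special. By (3), the edge is still uniform. Averaging (4) and using (2) and (3) gives
$$\Pr\nolimits_0(Y\ne u)\le\frac1{16}+\frac\varepsilon\eta\le\frac18,\qquad \Pr\nolimits_1(Y=u)\le\frac{\varepsilon d\,4^{\ell-1}}\eta\le\frac1{16}.$$

Suppose the expected number of samples is at most $K$ for every $P$. Since the edges have total probability $\eta$, it is at most $K/\eta$ in experiment 0.

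Let the samples arrive at the times of an independent Poisson process of rate one, and put $T=8K/\eta$. The expected arrival time of the last sample used equals the expected number of samples used. By Markov's inequality, the event that the algorithm finishes by time $T$ and outputs $u$ has probability at least $3/4$ in experiment 0. It has probability at most $1/16$ in experiment 1.

This event is determined by $e$, the arrivals up to time $T$, and the algorithm's own randomness. Given the number of arrivals of each set, their times have a distribution that does not depend on $P$. Hence, for some edge $e$, the distributions of these counts in the two experiments have total variation distance greater than $1/2$.

**Bounding the distance.** Given $P$, the counts are independent Poisson variables. The edge counts have a distribution that does not depend on $P$.

For a vertex $x$, consider the pair of counts of $\{x\}$ and $\{x'\}$. Its mean vector $\mu(J_x)$ is affine in $J_x$. Let $F$ and $G$ be the distributions of pairs of independent Poisson variables with mean vectors $\mu(0)/\ell$ and $\mu(\ell)/\ell$. Given $J_x=j$, the pair of counts has distribution $F^{*(\ell-j)}*G^{*j}$, where $*$ denotes convolution.

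The Hellinger affinity of Poisson distributions with means $a,a'$ is $\exp(-(\sqrt a-\sqrt{a'})^2/2)$. Their total variation distance is therefore at most $|\sqrt a-\sqrt{a'}|$. In each coordinate, the means of $F$ and $G$ differ by $Tw$ and are at least $Tdw/(2\ell)$. Thus
$$d_{\rm TV}(F,G)\le\delta:=\sqrt{2Tw\ell/d}.$$
It follows that any two distributions of $J_x$ give count distributions within distance $\ell\delta$.

For the even and odd distributions of $J_x$ there is a stronger bound. The difference of the two count distributions is
$$2^{1-\ell}\sum_{j=0}^\ell(-1)^j\binom\ell jF^{*(\ell-j)}*G^{*j}=2^{1-\ell}(F-G)^{*\ell}.$$
Its $\ell_1$ norm is at most $2^{1-\ell}(2\delta)^\ell$, so the total variation distance is at most $\delta^\ell$.

For a fixed $e$, the experiments differ only in the copy containing $e$. In experiment 1, the index $\theta$ of this copy is determined by $e$. By convexity, we may also fix its value in experiment 0. The counts are then independent across vertices in both experiments. The two endpoints of $e$ contribute at most $\ell\delta$ each to the distance. Every other vertex has the even or the odd distribution in each experiment, and contributes at most $\delta^\ell$. Consequently,
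$$\frac12<2\ell\delta+6d\,\delta^\ell.$$

We have $d\le1/\varepsilon\le e^{\ell^2}$. If $\delta\le e^{-\ell}/8$, the right side would be at most $\ell e^{-\ell}/4+6\cdot8^{-\ell}<1/2$. Hence $\delta>e^{-\ell}/8$. Using $1/w\ge12sd^2\ge nd/4$, we conclude that
$$K=\frac{\eta T}8=\frac{\eta\,\delta^2d}{16\,w\ell}\ge\frac{\eta\,e^{-2\ell}}{4096\,\ell}\,nd^2\ge\frac n{\varepsilon^2}\,e^{-c\lambda}$$
for an absolute constant $c$. ∎
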